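\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\mb}{\mathbf}
\newcommand{\mc}{\mathcal}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tp}{\intercal}
\newcommand{\PT}{\mathcal{P}_{\mathcal{T}}}
\newcommand{\PTp}{\mathcal{P}_{\mathcal{T}^\perp}}
\newcommand{\PQp}{\mathcal{P}_{\mathcal{Q}^\perp}}
\newcommand{\PL}{\mathcal{P}_{\mathcal{L}}}
\newcommand{\muQ}{\mu_{\mathcal{Q}^\perp}}
\newcommand{\nuQ}{\nu_{\mathcal{Q}^\perp}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Sample Complexity of Constrained State Estimation via Gordon's Theorem for Coordinate Subspaces}
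\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Power-flow constraints lower the number of measurements that matrix completion needs to estimate the state of a network. In this paper, we determine that number for arbitrary linear constraints, when the meters may be chosen from an arbitrary pool. Let $\delta$ be the statistical dimension of the constrained problem, which is the number of Gaussian mixtures of all the readings that nuclear norm minimization needs. We prove that $(1+\epsilon)\delta+O_\epsilon(n_2)$ of the readings themselves give exact recovery, where $n_2$ is the smaller dimension of the state matrix. No incoherence is assumed, and once the units of the meters are optimized, $\delta$ is also a lower bound for every instance. This choice of meters depends on the state. For a random state with concentrated singular vectors, we also give a placement that is fixed in advance and attains exact recovery with the help of a few aggregated readings. The method is general. It shows that a convex cone with statistical dimension $\delta$ and barrier parameter $\vartheta$ is avoided by a \emph{coordinate} subspace of codimension $(1+\epsilon)\delta+O_\epsilon(\vartheta)$, which is the leading term that Gordon's escape theorem gives for a uniformly random subspace.
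\end{abstract}

\section{Introduction}

A distribution network has far fewer meters than state variables. Donti et al.~\cite{donti} proposed to arrange the variables in a matrix and fill in the missing ones by minimizing the nuclear norm subject to linear power-flow equations. Comden, Colombino, Bernstein and Liu~\cite{comden} then asked how the information in such equations should be counted in units of samples. They introduced two coverage parameters, $\muQ$ and $\nuQ$, and their simulations showed the sample size falling steadily with both. The saving they derive explicitly, however, requires constraints so strong that no sample is needed at all (Remark~\ref{rem:zero}).

The question has a classical answer if every measurement is a Gaussian mixture of all available readings. The number needed is then the \emph{statistical dimension} $\delta$ of a cone of descent directions~\cite{gordon,crpw,almt}, and the constraints act by slicing this cone. Real meters are not Gaussian. Each reports a single quantity, only some quantities can be metered, and the physics makes many readings redundant. We show that, to leading order, none of this costs anything if the meters are well chosen. There are three contributions.

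First, for every matrix, every system of linear constraints and every adequate pool of meters, about $\delta$ meters suffice, and a matching lower bound holds after rescaling (Theorem~\ref{thm:main}). The additive error depends only on the number of variable types and not on the size of the network. This yields a bound that is linear in $\muQ$ and $\nuQ$ over their whole range (Corollary~\ref{cor:munu}).

Second, the meters can be placed from the distribution of the state alone, provided that it is sufficiently concentrated (Theorem~\ref{thm:fixed}).

Third, we prove a version of Gordon's escape theorem for coordinate subspaces, with leading constant one, for all convex cones whose barrier parameter is small compared with $\delta$ (Theorem~\ref{thm:cone}).

The constrained formulation of~\cite{comden} is what makes the proofs possible. A meter that has been placed is one more linear constraint, so we can induct on the constraints. The induction uses self-concordance, a form of smoothness that no added constraint can degrade.

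\section{Motivational Example}

The following example shows why the meters have to be chosen. Let $\mb M$ be the $n_1\times n_2$ all-ones matrix. Suppose the constraints fix every row except the first $q$, and force each of those rows to be constant. Then $q$ entries, one from each free row, determine $\mb M$.

A uniform sample of $m$ entries misses the first row with probability at least $1-m/n_1$. When it does, shrinking that row preserves feasibility and lowers the nuclear norm. Success with probability $1/2$ therefore needs $m\ge n_1/2$, however small $q$ is. The constraints have removed almost all of the uncertainty, but uniform sampling does not look where the rest of it lies.

\section{Problem Formulation}

\paragraph{Notation}
Bold letters are vectors and matrices. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. The orthogonal projection onto a subspace $\mc X$ is $\mc P_{\mc X}$. The symbols $\mb g$ and $\mb G$ denote a standard Gaussian vector and matrix, independent of everything else. For a subspace $\mc L\subseteq\R^N$ and $\Omega\subseteq\{1,\dots,N\}$, let
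\[
\mc L_\Omega:=\{\mb x\in\mc L: x_i=0\ \ \forall i\in\Omega\}.
\]

\subsection{State Estimation Problem}

The state is a matrix $\mb M\in\R^{n_1\times n_2}$ of rank $r\ge1$, with $n_1\ge n_2$. In~\cite{comden} it has one row for each bus or line and $n_2=17$ columns, one for each type of variable. Power conservation and the laws of Kirchhoff and Ohm give equations $\langle\mb A^{(l)},\mb M\rangle=b^{(l)}$ for $l=1,\dots,h$. We allow any linear equations that $\mb M$ satisfies, and we let $\mc Q$ be the span of the $\mb A^{(l)}$.

A \emph{pool} is a list of matrices $\mb R^{(1)},\dots,\mb R^{(N)}$. Meter $i$ reads $\langle\mb R^{(i)},\mb M\rangle$, and $\mc R(\mb M)\in\R^N$ is the vector of all readings. Matrix completion uses the \emph{entry pool}, which consists of the $n_1n_2$ standard basis matrices. Given a set $\Omega$ of meters, the estimate solves
\begin{subequations}\label{eq:nnm}
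\begin{align}
\min_{\mb X}\quad&\|\mb X\|_*\\
\text{s.t.}\quad&\langle\mb R^{(i)},\mb X\rangle=\langle\mb R^{(i)},\mb M\rangle&&\forall i\in\Omega\\
&\langle\mb A^{(l)},\mb X\rangle=b^{(l)}&&\forall l\in\{1,\dots,h\}.
\end{align}
\end{subequations}

\subsection{Sample Complexity}

Let $\mb M=\mb U\boldsymbol\Sigma\mb V^\tp$ be the compact singular value decomposition, and put $\mb E:=\mb U\mb V^\tp$. Let $\mc T$ be the space of matrices $\mb U\mb X^\tp+\mb Y\mb V^\tp$, which has dimension $r(n_1+n_2-r)$. The subdifferential and the directional derivative of the nuclear norm at $\mb M$ are~\cite{candesrecht}
\begin{align*}
\mc Y&:=\{\mb E+\mb W:\mb W\in\mc T^\perp,\ \|\mb W\|\le1\},\\
\varphi(\mb H)&:=\max_{\mb Y\in\mc Y}\langle\mb Y,\mb H\rangle=\langle\mb E,\mb H\rangle+\|\PTp\mb H\|_*.
\end{align*}
The descent directions allowed by the constraints form the closed convex cone
\[
\mc D:=\{\mb H\in\mc Q^\perp:\varphi(\mb H)\le0\}.
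\]

\begin{definition}
A set of meters \emph{recovers} $\mb M$ if no nonzero $\mb H\in\mc D$ reads zero on all of them. The \emph{sample complexity} $m^\star$ is the smallest size of such a subset of the pool.
\end{definition}

Since $\|\mb M+\mb H\|_*\ge\|\mb M\|_*+\varphi(\mb H)$, recovery makes $\mb M$ the unique solution of Problem~\eqref{eq:nnm}, with an objective that grows linearly away from it. This is the notion established by dual certificates such as~\cite[Lemma 4]{comden}. It is also an open condition, because $\varphi$ varies continuously over matrices of rank $r$. Hence the same meters recover all nearby states of that rank.

\begin{assumption}\label{ass:pool}
The whole pool recovers $\mb M$.
\end{assumption}

This only says that $m^\star$ is defined. It always holds for the entry pool.

\section{Main Results on Sample Complexity}

\subsection{Degrees of Freedom Left by the Constraints}

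The statistical dimension of a closed convex cone $\mc C$ with polar $\mc C^\circ$ is
\[
\delta(\mc C):=\Ex\operatorname{dist}^2(\mb g,\mc C^\circ).
\]
It increases with $\mc C$, and for a subspace it is the dimension. The probability $p_j(\mc C)$ that $j$ independent Gaussian functionals all vanish at some nonzero point of $\mc C$ falls from near one to near zero as $j$ crosses $\delta(\mc C)$~\cite{almt}. We will use only
\begin{equation}\label{eq:markov}
p_j(\mc C)\le\delta(\mc C)/j.
\end{equation}
Indeed, the intrinsic volumes $v_k$ of $\mc C$ form a distribution with mean $\delta(\mc C)$, and the Crofton formula with interlacing gives $p_j(\mc C)\le\sum_{k\ge j}v_k$~\cite[Sec.~5]{almt}.

Let $\delta:=\delta(\mc R(\mc D))$. This is the recovery threshold of Problem~\eqref{eq:nnm} when the meters are replaced by Gaussian mixtures of all $N$ readings. For the entry pool,
\begin{equation}\label{eq:deltaentry}
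\delta=\Ex\inf_{t\ge0,\ \mb Y\in\mc Y}\|\PQp(\mb G-t\mb Y)\|_F^2.
\end{equation}
Multiplying each $\mb R^{(i)}$ by its own positive factor is a change of units. It can change $\delta$, but not $m^\star$. Let $\delta_*\le\delta$ be the infimum of $\delta$ over all choices of units.

\subsection{Exact Completion}

For $\epsilon\in(0,1]$, put $C_\epsilon:=1000\,\epsilon^{-2}\log(9/\epsilon)$.

\begin{theorem}\label{thm:main}
For every state, every system of linear constraints and every pool satisfying Assumption~\ref{ass:pool}, and for all $\epsilon\in(0,1]$,
\[
\delta_*\le m^\star\le(1+\epsilon)\delta_*+3C_\epsilon n_2.
\]
In particular, $m^\star\le(1+o(1))\delta$ whenever $\delta/n_2\to\infty$.
\end{theorem}

The upper bound is the substantial half. The proof is given in Section~\ref{sec:proofmain}.

To compare with~\cite{comden}, recall its two parameters, which lie in $[0,1]$:
\begin{align*}
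\muQ&=\frac{d}{r(n_1+n_2-r)},& d&:=\operatorname{trace}(\PT\PQp),\\
\nuQ&=\frac sr,& s&:=\|\PQp\mb E\|_F^2.
\end{align*}

\begin{corollary}\label{cor:munu}
For the entry pool, all $\epsilon\in(0,1]$ and an absolute constant $C$,
\begin{subequations}
\begin{align}
m^\star&\le(1+\epsilon)(\muQ+2\nuQ)\,r(n_1+n_2-r)+3C_\epsilon n_2,\label{eq:munu1}\\
m^\star&\le C\big((\muQ+\nuQ)\,rn_1+\sqrt{\nuQ rn_1n_2}\big).\label{eq:munu2}
\end{align}
\end{subequations}
\end{corollary}

See Appendix~\ref{app:munu} for the proof.

\begin{remark}\label{rem:zero}
Every $\mb H\in\mc Q^\perp$ has $\|\PT\mb H\|_F^2\le d\|\mb H\|_F^2$ and $|\langle\mb E,\mb H\rangle|\le\sqrt s\|\mb H\|_F$. If $d+s<1$, it follows that $\varphi(\mb H)\ge(\sqrt{1-d}-\sqrt s)\|\mb H\|_F$, so $m^\star=0$. The hypotheses of~\cite[Corollary 2]{comden} imply $d,s<1/16$ and thus fall in this case.
\end{remark}

Theorem~\ref{thm:main} rests on a general fact about cones. A function $\Psi$ on an open convex set is \emph{$\eta$-self-concordant} if it is $C^3$, has a positive definite Hessian, tends to infinity at the boundary, and satisfies
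\begin{equation}\label{eq:sc}
|\nabla^3\Psi(\mb w)[\mb v,\mb v,\mb v']|\le2\eta\|\mb v\|_{\mb w}^2\|\mb v'\|_{\mb w},
\end{equation}
where $\|\mb v\|_{\mb w}^2:=\mb v^\tp\nabla^2\Psi(\mb w)\mb v$. It suffices to check \eqref{eq:sc} for $\mb v'=\mb v$~\cite[App.~1]{nn}. Multiplying $\Psi$ by $\beta>0$ divides $\eta$ by $\sqrt\beta$.

Let $\mc K$ be a proper cone, i.e., closed, convex, pointed and with nonempty interior. A \emph{$\vartheta$-barrier} for $\mc K$ is a $1$-self-concordant function $\Phi$ on its interior with $\Phi(t\mb w)=\Phi(\mb w)-\vartheta\log t$ for all $t>0$, where $\vartheta>0$.

\begin{theorem}\label{thm:cone}
Let $\mc K$ be a proper cone with a $\vartheta$-barrier, $\mc B$ a linear map into $\R^N$, and $\mc L\subseteq\R^N$ a subspace. Let
\begin{equation}\label{eq:cone}
\mc C=\{\mb x\in\mc L:\langle\mb x,\mc B\mb w\rangle\le0\ \ \forall\mb w\in\mc K\}.
\end{equation}
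For each $\epsilon\in(0,1]$ there is a set $\Omega$ with $\mc C\cap\mc L_\Omega=\{\mb 0\}$ and
\[
|\Omega|\le(1+\epsilon)\delta(\mc C)+C_\epsilon\vartheta.
\]
\end{theorem}

For example, this covers every cone defined by a homogeneous linear matrix inequality of size $\vartheta$ and any number of homogeneous linear equations. Nothing is assumed about the position of the cone relative to the axes.

\subsection{Placement Before the State Is Known}

The meters in Theorem~\ref{thm:main} are chosen with knowledge of $\mb E$, although Problem~\eqref{eq:nnm} does not use that knowledge. Some information is unavoidable, since a matrix with a single nonzero entry is recovered without constraints only if that entry is read. We now show that knowledge of a distribution can be enough.

\begin{assumption}\label{ass:poincare}
The state is random of rank $r$, and $\mb E$ has Poincar\'e constant $\sigma^2$. That is, $\Var f(\mb E)\le\sigma^2\,\Ex\|\nabla f(\mb E)\|_F^2$ for all $C^1$ functions $f$.
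\end{assumption}

The space $\mc Q$ is fixed, while the values $b^{(l)}$ may depend on the state. For a constant $K\ge2$, let
\[
\bar\delta:=\inf_{0<t\le K\sqrt{n_1}}\Ex\min_{\mb Y\in\mc Y}\|\PQp(\mb G-t\mb Y)\|_F^2,
\]
where the expectation includes $\mb M$. This is the usual upper estimate of \eqref{eq:deltaentry}, obtained by fixing the scale $t$~\cite{almt}, here within a bounded range. Appendix~\ref{app:munu} shows that
\begin{equation}\label{eq:bardelta}
\sqrt{\bar\delta}\le\sqrt{\Ex(\muQ+2\nuQ)\,r(n_1+n_2-r)}+\sqrt{n_2}.
\end{equation}

\begin{theorem}\label{thm:fixed}
For every $\epsilon\in(0,1]$ and $K\ge2$ there is $c>0$ with the following property. Suppose that Assumption~\ref{ass:poincare} holds and
\begin{equation}\label{eq:conc}
1+\frac{\sigma^2n_1n_2}{r}\le c\sqrt{\frac{rn_1}{n_2}}.
\end{equation}
Then there is a deterministic ordering of the entries such that, for every $k\le n_1n_2$, the cone $\mc D_k$ of matrices in $\mc D$ that vanish on the first $k$ entries satisfies
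\begin{equation}\label{eq:fixed}
\Ex\,\delta(\mc D_k)\le\max\{\bar\delta-k,0\}+\epsilon rn_1.
\end{equation}
Consequently the first $\lceil\bar\delta\rceil$ entries, together with $\lceil\sqrt\epsilon\,rn_1\rceil$ independent Gaussian mixtures of the entries, recover $\mb M$ with probability at least $1-\sqrt\epsilon$. The same holds with any orthonormal basis in place of the entries.
\end{theorem}

\begin{remark}
Haar measure on $SO(n)$ has Poincar\'e constant $O(1/n)$~\cite{meckes}. Hence \eqref{eq:conc} holds for large $n\times n$ states with independent uniformly random $\mb U$ and $\mb V$ when $n^{2/3}\ll r<n$. It also holds for tall states with $n_2$ bounded and $n_1\to\infty$, when $\mb V$ is fixed and $\mb U$ is a uniformly random frame in a subspace of dimension proportional to $n_1$. In both cases the singular values and the constraints are arbitrary.
\end{remark}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:cone}}\label{sec:proofmain}

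We replace $\delta$ by a smooth potential and show that some coordinate always lowers it by almost one.

Let $\Psi$ be $\eta$-self-concordant on an open convex set $\mc W$, and let $\mc B$ be a linear map into $\R^N$. Put $\Psi_{\bxi}(\mb w):=\Psi(\mb w)-\langle\bxi,\mb w\rangle$, and assume that $\Psi_{\bxi}\ge0$. We need two settings.
\begin{itemize}
\item[(D)] $\bxi=\mb 0$ and $\Psi$ has compact sublevel sets. Put $\gamma:=1$.
\item[(R)] $\mc W$ is bounded, $\nabla^2\Psi\succeq\lambda\mb I$ for some $\lambda>0$, and $\bxi$ is a bounded random vector with Poincar\'e constant $\sigma_\xi^2$. Put $\gamma:=1+\sigma_\xi^2/\lambda$.
\end{itemize}
For a subspace $\mc L$ and $\tau\ge0$, the potential is
\begin{equation}\label{eq:pot}
\Delta(\mc L,\tau):=\Ex\min_{\mb w\in\mc W}\big\{\|\PL(\mb g-\tau\mc B\mb w)\|^2+2\Psi_{\bxi}(\mb w)\big\}.
\end{equation}
The minimizer $\mb w$ exists and is unique. At the minimizer, let
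\[
\mb z:=\tau\PL\mc B\mb w,\qquad \mb x:=\PL\mb g-\mb z.
\]
Then $\langle\mb x,\mb g\rangle=\|\mb x\|^2+\langle\mb x,\mb z\rangle$. Using the same $\mb w$ at the scale $(1+u)\tau$ gives, for $u\ge-1$,
\begin{equation}\label{eq:scale}
\Delta(\mc L,(1+u)\tau)\le\Delta(\mc L,\tau)-2u\,\Ex\langle\mb x,\mb z\rangle+u^2\,\Ex\|\mb z\|^2.
\end{equation}

The first lemma is the key step. The other two connect it to the nuclear norm.

\begin{lemma}\label{lem:step}
In setting (D) or (R), let $\mc L\ne\{\mb 0\}$ and $\rho\in(0,1]$. Suppose that
\[
\Ex\|\mb x\|^2\ge\rho\,\Ex\langle\mb x,\mb g\rangle\quad\text{and}\quad\zeta:=\eta\gamma/\rho\le1/10.
\]
Then there is a coordinate $i$ with $\mc L_{\{i\}}\ne\mc L$ and
\[
\Delta(\mc L_{\{i\}},\tau)\le\Delta(\mc L,\tau)-\frac{\rho}{1+9\zeta}.
\]
\end{lemma}

See Appendix~\ref{app:step} for the proof.

\begin{lemma}\label{lem:barrier}
The cone $\{(t,\mb W)\in\R\times\R^{n_1\times n_2}:\|\mb W\|\le t\}$ has the $3n_2$-barrier
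\[
\Phi(t,\mb W):=-\log\det(t^2\mb I-\mb W^\tp\mb W)-n_2\log t.
\]
The function $\psi:=\Phi(1,\cdot)$ satisfies $\nabla^2\psi\succeq\frac12\mb I$.
\end{lemma}

See Appendix~\ref{app:barrier} for the proof.

\begin{lemma}\label{lem:pool}
Under Assumption~\ref{ass:pool}, the cone $\mc R(\mc D)$ has the form \eqref{eq:cone} with $\vartheta=3n_2$. In particular, it is closed.
\end{lemma}

See Appendix~\ref{app:pool} for the proof.

\begin{proof}[Proof of Theorem~\ref{thm:cone}]
\emph{Step 1: greedy selection.} Take $\mc W=\operatorname{int}\mc K$ and any $\Psi$ in setting (D) with $\eta\le1/10$. We claim that there is a set $\Omega$ with $\mc C\cap\mc L_\Omega=\{\mb 0\}$ and
\begin{equation}\label{eq:select}
|\Omega|\le(1+9\eta)\,\Delta(\mc L,1).
\end{equation}
Write $\Delta_\Omega:=\inf_{\tau\ge0}\Delta(\mc L_\Omega,\tau)$, and start from $\Omega=\emptyset$.

Suppose that $\mc P_{\mc L_\Omega}\mc B\mb w\ne\mb 0$ for every $\mb w\in\mc W$. Then $\mc L_\Omega\ne\{\mb 0\}$, and
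\[
\Delta(\mc L_\Omega,\tau)\ge\min_{\mb w}\Big\{\frac{\tau^2}{2}\|\mc P_{\mc L_\Omega}\mc B\mb w\|^2+2\Psi(\mb w)\Big\}-N.
\]
The right side tends to infinity with $\tau$, since $\|\mc P_{\mc L_\Omega}\mc B\mb w\|$ is bounded away from zero on each sublevel set of $\Psi$. The potential is continuous in $\tau$ by dominated convergence, so $\Delta_\Omega$ is attained. At the optimal $\tau$, inequality \eqref{eq:scale} forces $\Ex\langle\mb x,\mb z\rangle=0$. Lemma~\ref{lem:step} therefore applies with $\rho=1$. We add its coordinate to $\Omega$, which lowers $\Delta_\Omega$ by at least $1/(1+9\eta)$.

Each step lowers $\dim\mc L_\Omega$. So after some number $k$ of steps, there is $\mb w\in\mc W$ with $\mc P_{\mc L_\Omega}\mc B\mb w=\mb 0$. If $\mb y\in\mc C\cap\mc L_\Omega$, the linear functional $\langle\mb y,\mc B\,\cdot\rangle$ is nonpositive on the open set $\mc W$ and vanishes at $\mb w$. It is therefore zero. Thus $\mc C\cap\mc L_\Omega$ is the subspace
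\[
\mc Z:=\mc L_\Omega\cap(\operatorname{range}\mc B)^\perp.
\]
Projecting onto $\mc Z$ in \eqref{eq:pot} gives $\Delta_\Omega\ge\dim\mc Z$, so
\[
\frac{k}{1+9\eta}+\dim\mc Z\le\Delta(\mc L,1).
\]
Adding $\dim\mc Z$ coordinates that are linearly independent on $\mc Z$ proves \eqref{eq:select}.

\emph{Step 2: choice of $\Psi$.} The polar of $\mc C$ is the closure of $\mc L^\perp+\mc B\mc K$. Hence
\[
\delta(\mc C)=\Ex\inf_{\mb w\in\mc K}\|\PL(\mb g-\mc B\mb w)\|^2.
\]
Fix $\delta'>\delta(\mc C)$. Minimize over a long enough initial segment of a dense sequence in $\mc W$. By dominated convergence, this gives a random $\mb v\in\mc W$ with finitely many values such that $\mb y:=\PL(\mb g-\mc B\mb v)$ has $\Ex\|\mb y\|^2\le\delta'$.

For $\theta>0$, put $\mb w':=\mb v+\theta\,\Ex\mb v$ and $\mb w_0:=\Ex\mb w'=(1+\theta)\Ex\mb v$. With $\Phi$ the given barrier, define
\begin{equation}\label{eq:bregman}
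\Psi(\mb w):=\frac{\Phi(\mb w)-\Phi(\mb w_0)-\langle\nabla\Phi(\mb w_0),\mb w-\mb w_0\rangle}{\eta^2}.
\end{equation}
This function is nonnegative and $\eta$-self-concordant. It is closed and convex with a unique minimizer, so its sublevel sets are compact.

We test \eqref{eq:pot} at $\mb w'$. Since $\Ex\mb g=\mb 0$, the residual is $\mb y+\theta\,\Ex\mb y$. Its mean square is at most $(1+\theta)^2\delta'$.

Next, for $\mb w,\mb v\in\mc W$, the function
\[
t\mapsto\Phi(\mb w+t\mb v)=\Phi(\mb w/t+\mb v)-\vartheta\log t
\]
is convex and tends to $-\infty$, so it is nonincreasing. Hence $\Phi(\mb w')\le\Phi(\theta\,\Ex\mb v)$. The linear term in \eqref{eq:bregman} has mean zero at $\mb w'$. Therefore
\[
\eta^2\,\Ex\Psi(\mb w')\le\Phi(\theta\,\Ex\mb v)-\Phi((1+\theta)\Ex\mb v)=\vartheta\log(1+1/\theta).
\]
Inserting both estimates in \eqref{eq:select} gives
\[
|\Omega|\le(1+9\eta)\big[(1+\theta)^2\delta'+2\eta^{-2}\vartheta\log(1+1/\theta)\big].
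\]
Take $\eta=\epsilon/18$ and $\theta=\epsilon/8$. Then $(1+9\eta)(1+\theta)^2\le1+\epsilon$ and $2(1+9\eta)\eta^{-2}\le972\epsilon^{-2}$. Letting $\delta'\downarrow\delta(\mc C)$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:cone} to $\mc R(\mc D)$, using Lemma~\ref{lem:pool}. If $\mb H\in\mc D$ reads zero on the resulting set $\Omega$, then $\mc R(\mb H)=\mb 0$, and so $\mb H=\mb 0$ by Assumption~\ref{ass:pool}. Thus $m^\star\le(1+\epsilon)\delta+3C_\epsilon n_2$. This holds in any units, which proves the upper bound.

Conversely, let $\Omega$ recover $\mb M$. By compactness there is a number $a$ such that $\|\mb y_{\Omega^c}\|\le a\|\mb y_\Omega\|$ for all $\mb y\in\mc R(\mc D)$. Multiply the meters outside $\Omega$ by $u>0$, and let $\mc C_u$ be the new cone. Then
\[
\operatorname{dist}(\mb g,\mc C_u^\circ)=\max_{\mb y\in\mc C_u,\ \|\mb y\|\le1}\langle\mb g,\mb y\rangle\le\|\mb g_\Omega\|+au\|\mb g\|.
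\]
Square, take expectations and let $u\to0$ to get $\delta_*\le|\Omega|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}}

One coordinate must now serve all states at once. We arrange for the state to enter the potential only through a linear term, and we keep $\tau$ bounded by a logarithmic penalty.

\begin{proof}
Put $D:=rn_1$ and $\alpha:=\epsilon/133$. By \eqref{eq:bardelta}, we have $\bar\delta\le(\sqrt6+1)^2D\le12D$. Define
\begin{align*}
\tau_1&:=2K\sqrt{n_1}\,e^{7/\alpha^2},&\kappa&:=26\tau_1^2/\alpha^2,\\
\theta&:=\alpha n_1/\kappa\le\tfrac12,&\beta&:=\frac{\alpha D}{n_2\log(1/\theta)}.
\end{align*}
Identify matrices with their coordinates in the given basis. Let $\mc L=\mc Q^\perp$, let $\mc B$ be the identity, and on $\{\|\mb W\|<1\}$ let
\[
\Psi_{\bxi}(\mb W):=\beta\psi(\mb W)+\kappa\big(r-\langle\mb E,\mb W\rangle\big)\ge0.
\]
By Lemma~\ref{lem:barrier}, this is setting (R) with $\bxi=\kappa\mb E$, $\eta=\beta^{-1/2}$ and $\gamma=1+2\kappa^2\sigma^2/\beta$. The ratios $\kappa/n_1$ and $\beta n_2/D$ depend only on $\epsilon$ and $K$. Hence $\eta\gamma$ is at most a function of $(\epsilon,K)$ times
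\[
(1+\sigma^2n_1n_2/r)\sqrt{n_2/D}.
\]
We choose $c$ so that \eqref{eq:conc} gives $\eta\gamma\le\alpha/2$.

\emph{Initial value.} Take a scale $t$ that attains $\bar\delta$ to within $\alpha D$. Put $\tau_0:=t/(1-\theta)\le2K\sqrt{n_1}$, and define
\[
\Lambda_\Omega:=\min_{\tau\ge\tau_0}\big\{\Delta(\mc L_\Omega,\tau)+2\alpha^2D\log(\tau/\tau_0)\big\}.
\]
The minimum is attained because $\Delta$ is continuous and nonnegative. For every $\mb Y\in\mc Y$,
\[
\Psi_{\bxi}((1-\theta)\mb Y)\le\beta n_2\log(1/\theta)+\kappa\theta r=2\alpha D.
\]
Testing these points at $\tau=\tau_0$ gives
\[
\Lambda_\Omega\le\Lambda_\emptyset\le\bar\delta+5\alpha D\le13D.
\]
In particular, the optimal $\tau$ never exceeds $\tau_1$.

\emph{Selection.} At the optimal $\tau$, letting $u\downarrow0$ in \eqref{eq:scale} gives $\Ex\langle\mb x,\mb z\rangle\le\alpha^2D$. If $\Ex\|\mb x\|^2\le\alpha D$, we stop. Otherwise $\Ex\langle\mb x,\mb g\rangle\le(1+\alpha)\Ex\|\mb x\|^2$, and Lemma~\ref{lem:step} applies with $\rho=1/(1+\alpha)$ and $\zeta\le\alpha$. We append its coordinate to the ordering. This lowers $\Lambda_\Omega$ by at least
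\[
\frac{1}{(1+\alpha)(1+9\alpha)}\ge1-10\alpha.
\]
The choice involves only expectations, so it does not depend on the realized state.

The process stops at some stage $k_0$, and we list the remaining coordinates in any order. At every stage $k\le k_0$,
\begin{align}
\Ex\|\mb x\|^2\le\Lambda_\Omega&\le\bar\delta+5\alpha D-(1-10\alpha)k\nonumber\\
&\le\max\{\bar\delta-k,0\}+125\alpha D.\label{eq:xk}
\end{align}

\emph{Return to the cone.} Let $\mb W$ be the minimizer in \eqref{eq:pot} at stage $k\le k_0$, and put $\mb Y:=\mb E+\PTp\mb W\in\mc Y$. Since $\|\mb W\|\le1$,
\begin{align*}
\|\mb W-\mb Y\|_F^2&=\|\PT(\mb W-\mb E)\|_F^2\\
&\le\|\mb W\mb V-\mb U\|_F^2+\|\mb W^\tp\mb U-\mb V\|_F^2\\
&\le4\big(r-\langle\mb E,\mb W\rangle\big).
\end{align*}
Thus $\tau^2\,\Ex\|\mb W-\mb Y\|_F^2\le2\tau_1^2\Lambda_\Omega/\kappa\le\alpha^2D$. Now use $\tau\mb Y$ in \eqref{eq:deltaentry}, with $\mc L_\Omega$ in place of $\mc Q^\perp$. As $\Ex\|\mb x\|^2\le13D$, we get
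\[
\Ex\,\delta(\mc D_k)\le\big(\sqrt{\Ex\|\mb x\|^2}+\alpha\sqrt D\big)^2\le\Ex\|\mb x\|^2+8\alpha D.
\]
With \eqref{eq:xk}, this proves \eqref{eq:fixed} for $k\le k_0$. For larger $k$, we have $\Ex\,\delta(\mc D_k)\le\Ex\,\delta(\mc D_{k_0})\le9\alpha D$.

Finally, take $k=\lceil\bar\delta\rceil$, which is at most $n_1n_2$ because $t$ may tend to zero in the definition of $\bar\delta$. Apply \eqref{eq:markov} to $\mc D_k$ and average over $\mb M$. The failure probability is at most $\epsilon D/\lceil\sqrt\epsilon D\rceil\le\sqrt\epsilon$.
\end{proof}

\section{Performance Limits}

We now check that neither term of the bound $m^\star\le(1+\epsilon)\delta+O_\epsilon(n_2)$ can be improved, even for the entry pool.

For the first term, let $\mc Q^\perp$ be any subspace of $\mc T$ orthogonal to $\mb E$. Then $\mc D=\mc Q^\perp$, so $m^\star=\delta=\dim\mc Q^\perp$. This dimension can be much larger than $n_2$, so the leading constant is optimal.

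For the second term, there are instances in which single entries are much less useful than Gaussian mixtures.

\begin{proposition}\label{prop:lower}
Let $n_1$ be even and $0<s\le n_2/n_1$. For the all-ones matrix there are constraints with $d=1$, $\nuQ=s$,
\[
\delta\le1+4sn_1\quad\text{and}\quad m^\star>\tfrac14\sqrt{sn_1n_2}.
\]
\end{proposition}

See Appendix~\ref{app:lower} for the proof.

It follows that the square root in \eqref{eq:munu2} is needed. Also, for any $a\ge1$, the choice $s=n_2/(1024a^2n_1)$ gives
\[
m^\star\ge a\delta+\frac{n_2}{256a}-a.
\]
So an additive term of order $n_2$ is necessary, whatever constant multiplies $\delta$.

\section{Related Work}

Exact completion from uniform samples goes back to Cand\`es and Recht~\cite{candesrecht}. For matrices of coherence $\mu_0$, the optimal order $\mu_0rn_1\log n_1$ was reached recently~\cite{hariri1,yan}. Chen et al.~\cite{cbsw} removed incoherence by adapting the sampling to the leverage scores of the matrix, and Hariri~\cite{hariri2} showed that score-based sampling needs only one logarithm. Those designs use less information about $\mb M$ than Theorem~\ref{thm:main}, and they do not treat constraints. Savings from constraints are known for special structures, such as Hankel matrices~\cite{chenchi} and side information~\cite{xjz}, under incoherence conditions. The general constrained question and the parameters $\muQ,\nuQ$ are due to~\cite{comden}.

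The Gaussian theory is due to Gordon~\cite{gordon}, Chandrasekaran et al.~\cite{crpw} and Amelunxen et al.~\cite{almt}, among others. Our estimate of $\delta$ in Appendix~\ref{app:munu} adapts a computation in~\cite{crpw}. Oymak and Tropp~\cite{ot} extended the Gaussian threshold to measurement matrices with independent entries, and~\cite{proj} reaches it for basis pursuit with certain structured matrices. Coordinate sections of convex bodies were studied by Rudelson and Vershynin~\cite{rv}. We know of no earlier theorem that attains the statistical dimension with coordinate subspaces for general cones or under general constraints.

Greedy selection guided by a barrier comes from Batson, Spielman and Srivastava~\cite{bss}, and Reis and Rothvoss~\cite{rr} connected sparsification to the distance from a Gaussian vector to a convex body. Saunderson~\cite{saunderson} used self-concordant barriers to sparsify sums of elements of a cone. Friedland~\cite{friedland} continues that line and reports a theorem of Liu that also preserves linear equations, at a cost close to their rank. Those bounds involve the barrier parameter and a rank, whereas our leading term is the statistical dimension of a cone that need not contain any of the meters. The pointwise estimate \eqref{eq:gain} below is the damped Newton step of Nesterov and Nemirovskii~\cite{nn}, and Lemma~\ref{lem:barrier} is a variant of their barrier for the spectral norm. The new step is to average that estimate over a Gaussian perturbation, where self-concordance forces the diagonal of the Hessian to concentrate.

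\section{Conclusion}

The information in a system of linear constraints is measured by the statistical dimension that it leaves, and a well chosen meter is worth as much as a Gaussian measurement. For state matrices with a fixed number of columns, Theorem~\ref{thm:main} determines the sample complexity of Problem~\eqref{eq:nnm} up to a factor $1+\epsilon$ and an additive constant that does not grow with the network.

Three directions remain open. First, the additive constant is large, so the results are asymptotic and give no useful count for a small test feeder. Second, we do not know whether the aggregated readings in Theorem~\ref{thm:fixed} can be replaced by fixed entries. Third, we have not analyzed measurement noise or the running time of the greedy selection.

\begin{thebibliography}{99}
\bibitem{donti} P. L. Donti, Y. Liu, A. J. Schmitt, A. Bernstein, R. Yang, and Y. Zhang, ``Matrix completion for low-observability voltage estimation,'' \emph{IEEE Trans. Smart Grid}, vol.~11, 2020.
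\bibitem{comden} J. Comden, M. Colombino, A. Bernstein, and Z. Liu, ``Sample complexity of power system state estimation using matrix completion,'' arXiv:1905.01789, 2019.
\bibitem{gordon} Y. Gordon, ``On Milman's inequality and random subspaces which escape through a mesh in $\R^n$,'' in \emph{Geometric Aspects of Functional Analysis}, Springer, 1988.
\bibitem{crpw} V. Chandrasekaran, B. Recht, P. A. Parrilo, and A. S. Willsky, ``The convex geometry of linear inverse problems,'' \emph{Found. Comput. Math.}, vol.~12, 2012.
\bibitem{almt} D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, ``Living on the edge: Phase transitions in convex programs with random data,'' \emph{Inf. Inference}, vol.~3, 2014.
\bibitem{candesrecht} E. J. Cand\`es and B. Recht, ``Exact matrix completion via convex optimization,'' \emph{Found. Comput. Math.}, vol.~9, 2009.
\bibitem{nn} Y. Nesterov and A. Nemirovskii, \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.
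\bibitem{meckes} E. S. Meckes, \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge Univ. Press, 2019.
\bibitem{hariri1} E. Hariri, ``Optimal matrix completion,'' arXiv:2611.40571, 2026.
\bibitem{yan} H. Yan \emph{et al.}, ``Achieving order-optimal matrix completion via nuclear norm minimization,'' arXiv:2612.05894, 2026.
\bibitem{cbsw} Y. Chen, S. Bhojanapalli, S. Sanghavi, and R. Ward, ``Completing any low-rank matrix, provably,'' \emph{J. Mach. Learn. Res.}, vol.~16, 2015.
\bibitem{hariri2} E. Hariri, ``Optimal sampling and nonconvex recovery for matrix completion,'' arXiv:2612.47139, 2026.
\bibitem{chenchi} Y. Chen and Y. Chi, ``Robust spectral compressed sensing via structured matrix completion,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.
\bibitem{xjz} M. Xu, R. Jin, and Z.-H. Zhou, ``Speedup matrix completion with side information: Application to multi-label learning,'' in \emph{NIPS}, 2013.
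\bibitem{ot} S. Oymak and J. A. Tropp, ``Universality laws for randomized dimension reduction, with applications,'' \emph{Inf. Inference}, vol.~7, 2018.
\bibitem{proj} ``A projection criterion for Gaussian phase transitions in basis pursuit,'' arXiv:2612.44452.
\bibitem{rv} M. Rudelson and R. Vershynin, ``Combinatorics of random processes and sections of convex bodies,'' \emph{Ann. of Math.}, vol.~164, 2006.
\bibitem{bss} J. Batson, D. A. Spielman, and N. Srivastava, ``Twice-Ramanujan sparsifiers,'' \emph{SIAM J. Comput.}, vol.~41, 2012.
\bibitem{rr} V. Reis and T. Rothvoss, ``Linear size sparsifier and the geometry of the operator norm ball,'' in \emph{SODA}, 2020.
\bibitem{saunderson} J. Saunderson, ``Sparsification of sums with respect to convex cones,'' arXiv:2512.21812, 2025.
\bibitem{friedland} O. Friedland, ``Variational sparsification, functional Helly theorems, and distance to the cube,'' arXiv:2610.36917, 2026.
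\bibitem{ds} K. R. Davidson and S. J. Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
\end{thebibliography}

\appendix
\subsection{Proofs}

\subsubsection{Lemma~\ref{lem:step}}\label{app:step}

\begin{proof}
Let $\mb B$ be the matrix of $\tau\PL\mc B$, and put
\[
F(\mb g,\bxi):=\min_{\mb w}\big\{\tfrac12\|\PL\mb g-\mb B\mb w\|^2+\Psi_{\bxi}(\mb w)\big\},
\]
so that $\Delta(\mc L,\tau)=2\,\Ex F$.

\emph{Step 1: derivatives.} The minimizer solves $\nabla\Psi(\mb w)-\bxi=\mb B^\tp(\mb g-\mb B\mb w)$. Let $\mb S:=\nabla^2\Psi(\mb w)+\mb B^\tp\mb B$, which is positive definite. By the implicit function theorem, $\mb w$ is $C^2$ with
\[
\mathrm d\mb w=\mb S^{-1}(\mb B^\tp\mathrm d\mb g+\mathrm d\bxi).
\]
Thus $\nabla_{\mb g}F=\mb x$, and
\[
\mb J:=\nabla_{\mb g}^2F=\PL-\mb B\mb S^{-1}\mb B^\tp.
\]
For $\mb a\in\R^N$, put $\mb v_{\mb a}:=\mb S^{-1}\mb B^\tp\mb a$. Expanding the square shows that
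\begin{equation}\label{eq:J}
\mb a^\tp\mb J\mb a=\|\PL\mb a-\mb B\mb v_{\mb a}\|^2+\|\mb v_{\mb a}\|_{\mb w}^2.
\end{equation}
Hence $\mb 0\preceq\mb J\preceq\mb I$, and $J_{ii}>0$ exactly when $\PL\mb e_i\ne\mb 0$.

Write $\mb v_i$ for $\mb v_{\mb e_i}$. Differentiating $\mb S^{-1}$ gives $\mathrm dJ_{ii}=\nabla^3\Psi(\mb w)[\mb v_i,\mb v_i,\mathrm d\mb w]$. By \eqref{eq:sc} and \eqref{eq:J},
\begin{equation}\label{eq:dJ}
|\mathrm dJ_{ii}|\le2\eta J_{ii}\|\mathrm d\mb w\|_{\mb w}.
\end{equation}
When $\mb g$ moves in direction $\mb a$, we have $\|\mathrm d\mb w\|_{\mb w}^2\le\mb a^\tp\mb J\mb a\le\|\mb a\|^2$. When $\bxi$ moves in direction $\mb a'$ in setting (R), we have $\|\mathrm d\mb w\|_{\mb w}^2\le\langle\mb a',\mb S^{-1}\mb a'\rangle\le\|\mb a'\|^2/\lambda$. Similarly,
\[
\|\nabla_{\mb g}x_i\|^2=\|\mb J\mb e_i\|^2\le J_{ii},\quad\|\nabla_{\bxi}x_i\|^2=\|\mb v_i\|^2\le J_{ii}/\lambda.
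\]
Let $\Gamma(f):=\|\nabla_{\mb g}f\|^2+\sigma_\xi^2\|\nabla_{\bxi}f\|^2$, omitting the second term in setting (D). We have shown that
\begin{equation}\label{eq:Gamma}
\Gamma(J_{ii})\le4\eta^2\gamma J_{ii}^2,\qquad\Gamma(x_i)\le\gamma J_{ii}.
\end{equation}
The Gaussian Poincar\'e inequality and tensorization give $\Var f\le\Ex\,\Gamma(f)$. All moments below are finite, because $\mb x$ is Lipschitz and $\mb J$ is bounded.

\emph{Step 2: choice of the coordinate.} Gaussian integration by parts gives $\Ex\langle\mb x,\mb g\rangle=\sum_i\Ex J_{ii}$. So the hypothesis says that $\sum_i\Ex x_i^2\ge\rho\sum_i\Ex J_{ii}$. Coordinates with $\PL\mb e_i=\mb 0$ contribute to neither sum. Hence there is $i$ with $\PL\mb e_i\ne\mb 0$ and
\[
\rho':=\Ex x_i^2/\Ex J_{ii}\ge\rho.
\]

\emph{Step 3: pointwise decrease.} Fix $(\mb g,\bxi)$ with $x_i\ne0$, and let $f(t):=F(\mb g-t\operatorname{sgn}(x_i)\mb e_i,\bxi)$. Then $f'(0)=-|x_i|$ and $f''(0)=J_{ii}$. Inequality \eqref{eq:dJ} in the direction $\mb e_i$ gives $|f'''|\le2\eta(f'')^{3/2}$. So $(f'')^{-1/2}$ is $\eta$-Lipschitz, and
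\[
f''(t)\le\frac{J_{ii}}{(1-\eta t\sqrt{J_{ii}})^2}\quad\text{for }0\le\eta t\sqrt{J_{ii}}<1.
\]
Integrating twice yields
\[
f(t)\le f(0)-|x_i|t+\frac{J_{ii}t^2}{2(1-\eta t\sqrt{J_{ii}})}.
\]
Taking $t=|x_i|/(J_{ii}+\eta|x_i|\sqrt{J_{ii}})$, we obtain
\begin{equation}\label{eq:gain}
2F(\mb g,\bxi)-2\inf_{t\in\R}F(\mb g+t\mb e_i,\bxi)\ge\frac{x_i^2}{J_{ii}+\eta|x_i|\sqrt{J_{ii}}}.
\end{equation}
This also holds trivially when $x_i=0$.

The space $\mc L$ is the orthogonal sum of $\mc L_{\{i\}}$ and the line through $\PL\mb e_i$. Therefore
\[
\min_t\|\PL(\mb y+t\mb e_i)\|=\|\mc P_{\mc L_{\{i\}}}\mb y\|\quad\text{for every }\mb y.
\]
So the left side of \eqref{eq:gain} has mean $\Delta(\mc L,\tau)-\Delta(\mc L_{\{i\}},\tau)$.

\emph{Step 4: averaging.} Put
\[
X:=\frac{x_i}{\sqrt{\Ex x_i^2}},\quad Y:=\frac{J_{ii}}{\Ex J_{ii}},\quad Z:=Y+\eta|X|\sqrt Y.
\]
The right side of \eqref{eq:gain} equals $\rho'X^2/(Y+\eta\sqrt{\rho'}|X|\sqrt Y)$. This increases with $\rho'$, and $\rho\le1$, so it is at least $\rho X^2/Z$. By Cauchy--Schwarz,
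\[
\Ex[X^2/Z]\;\Ex[X^2Z]\ge(\Ex X^2)^2=1.
\]
It remains to prove that $\Ex[X^2Z]\le1+9\zeta$.

Let $\gamma':=\gamma/\rho\ge1$, so that $\zeta=\eta\gamma'$, and let $q:=\Ex[X^2Y]$. By \eqref{eq:Gamma}, we have $\Gamma(X)\le\gamma'Y$ and $\Gamma(Y)\le4\eta^2\gamma'Y^2$. Since $\Ex Y^2=1+\Var Y$ and $\eta^2\gamma'\le\zeta^2$, the Poincar\'e inequality gives
\[
\Var(X^2)\le4\gamma'q,\qquad\Var Y\le\frac{4\eta^2\gamma'}{1-4\zeta^2}.
\]
Therefore
\[
q=1+\operatorname{Cov}(X^2,Y)\le1+\frac{4\zeta\sqrt q}{\sqrt{1-4\zeta^2}}.
\]
Solving this quadratic inequality gives $q\le\frac{1+2\zeta}{1-2\zeta}\le1+5\zeta$. Finally,
\begin{align*}
\eta\,\Ex\big[|X|^3\sqrt Y\big]&\le\eta\sqrt{q\,\Ex X^4}\le\eta\sqrt{q(1+4\gamma'q)}\\
&\le\sqrt5\,\zeta(1+5\zeta)\le4\zeta.
\end{align*}
Adding the last two bounds proves $\Ex[X^2Z]\le1+9\zeta$.
\end{proof}

\subsubsection{Lemma~\ref{lem:barrier}}\label{app:barrier}

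\begin{proof}
Homogeneity and divergence at the boundary are immediate. The other claims can be checked along lines.

Along a line, the columns of $\mb W$ stay in a subspace of dimension at most $2n_2$. Since $\Phi$ depends on $\mb W$ only through $\mb W^\tp\mb W$, we may express $\mb W$ in an orthonormal basis of that subspace and pad it with zero rows to size $2n_2\times n_2$. By the Schur complement formula,
\[
\Phi(t,\mb W)=-\log\det\mb Z,\qquad\mb Z:=\begin{bmatrix}t\mb I_{2n_2}&\mb W\\\mb W^\tp&t\mb I_{n_2}\end{bmatrix}.
\]
Let $\dot{\mb Z}\ne\mb 0$ be the direction of the line, and let $\lambda_j$ be the eigenvalues of $\mb Z^{-1/2}\dot{\mb Z}\mb Z^{-1/2}$. The second and third derivatives along the line are $\sum_j\lambda_j^2>0$ and $-2\sum_j\lambda_j^3$. This gives \eqref{eq:sc} with $\eta=1$.

If $t=1$ along the line, then $\mb Z\preceq2\mb I$. Hence $\sum_j\lambda_j^2\ge\|\dot{\mb Z}\|_F^2/4=\|\dot{\mb W}\|_F^2/2$.
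\end{proof}

\subsubsection{Lemma~\ref{lem:pool}}\label{app:pool}

\begin{proof}
Put $\mc L:=\mc R(\mc Q^\perp)$ and $\mc N:=\mc Q^\perp\cap\ker\mc R$. Let
\begin{align*}
\mc E&:=\{(t,\mb W)\in\R\times\mc T^\perp:t\mb E+\mb W\in\mc N^\perp\},\\
\mc K&:=\{(t,\mb W)\in\mc E:\|\mb W\|\le t\}.
\end{align*}
For $\mb w=(t,\mb W)\in\mc E$, the functional $\langle t\mb E+\mb W,\cdot\rangle$ on $\mc Q^\perp$ vanishes on $\mc N$. So it equals $\langle\mc B\mb w,\mc R(\cdot)\rangle$ for a unique $\mc B\mb w\in\mc L$. This defines a linear map $\mc B$.

By Assumption~\ref{ass:pool}, the support function $\varphi$ of $\mc Y$ is positive on $\mc N\setminus\{\mb 0\}$. Thus $\mb 0$ is interior to $\mc P_{\mc N}\mc Y$ within $\mc N$. Linear maps send relative interiors onto relative interiors, so $\mc E$ contains a point $(1,\mb W)$ with $\|\mb W\|<1$. Hence $\mc K$ is proper in $\mc E$, and the barrier of Lemma~\ref{lem:barrier} restricts to a $3n_2$-barrier for it.

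Since $\mc Y$ is compact and convex, the minimax theorem gives, for $\mb H\in\mc Q^\perp$,
\[
\inf_{\mb H'\in\mc N}\varphi(\mb H+\mb H')=\max_{\mb Y\in\mc Y\cap\mc N^\perp}\langle\mb Y,\mb H\rangle.
\]
The infimum is attained, because $\varphi(\mb H+\mb H')\ge\varphi(\mb H')-\varphi(-\mb H)$ tends to infinity on $\mc N$. So the left side is nonpositive exactly when $\mc R(\mb H)\in\mc R(\mc D)$. The right side is nonpositive exactly when $\langle\mc R(\mb H),\mc B\mb w\rangle\le0$ for all $\mb w\in\mc K$. This is \eqref{eq:cone}.
\end{proof}

\subsubsection{Corollary~\ref{cor:munu} and inequality \eqref{eq:bardelta}}\label{app:munu}

\begin{proof}
Let $\mb G_\perp:=\PTp\mb G$ and $t_0:=\sqrt{2(n_1+n_2-r)}\le2\sqrt{n_1}$. The norm $\|\mb G_\perp\|$ is a $1$-Lipschitz function of $\mb G$. Its mean is at most $\sqrt{n_1-r}+\sqrt{n_2-r}$~\cite{ds}, and its variance is at most one. Hence $\Ex\|\mb G_\perp\|^2\le t_0^2$. Also, $\Ex\|\PQp\PT\mb G\|_F^2=d$.

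In \eqref{eq:deltaentry}, take $t=\|\mb G_\perp\|$ and $t\mb Y=t\mb E+\mb G_\perp$. The residual is $\PQp(\PT\mb G-t\mb E)$. Since $\PT\mb G$ is centered and independent of $t$,
\begin{equation}\label{eq:ds}
\delta\le d+t_0^2s=(\muQ+2\nuQ)\,r(n_1+n_2-r).
\end{equation}
Theorem~\ref{thm:main} now gives \eqref{eq:munu1}.

For \eqref{eq:bardelta}, take $t=t_0$ and $t\mb Y=t_0\mb E+\mb G'$, where $\mb G'$ is $\mb G_\perp$ with its singular values truncated at $t_0$. Given $\mb M$,
\[
\Ex\|\mb G_\perp-\mb G'\|_F^2\le n_2\Var\|\mb G_\perp\|\le n_2.
\]
The triangle inequality in $L^2$ then gives \eqref{eq:bardelta}.

For \eqref{eq:munu2}, we apply \eqref{eq:select} directly. Let $N=n_1n_2$ and $\tau\ge8\sqrt{n_1}$. Take $\mc L=\mc Q^\perp$,
\[
\mc K=\{(t,\mb W)\in\R\times\mc T^\perp:\|\mb W\|\le t\},
\]
and $\mc B(t,\mb W)=\tau(t\mb E+\mb W)$, so that $\mc C=\mc D$. Define $\Psi$ by \eqref{eq:bregman} with $\mb w_0=(1,\mb 0)$ and $\eta=1/10$. For $\|\mb W\|\le1/2$,
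\[
\Psi(1,\mb W)=100\,\psi(\mb W)\le\tfrac{400}{3}\|\mb W\|_F^2.
\]
Test \eqref{eq:pot} at $(1,\mb G_\perp/\tau)$, except on the event $A:=\{\|\mb G_\perp\|>\tau/2\}$, where we use $(1,\mb 0)$. Gaussian concentration gives $\mathbb P(A)\le e^{-\tau^2/32}$. By Cauchy--Schwarz,
\[
\Ex\big[\|\mb G\|_F^2\,1_A\big]\le\sqrt3Ne^{-\tau^2/64}\le41N/\tau^2.
\]
The residual is $\PQp(\PT\mb G-\tau\mb E+1_A\mb G_\perp)$. Therefore
\[
\Delta(\mc L,1)\le3\Big(d+\tau^2s+\frac{41N}{\tau^2}\Big)+\frac{800N}{3\tau^2}.
\]
Choose $\tau^2=64n_1+\sqrt{N/s}$, or let $\tau\to\infty$ if $s=0$. Then \eqref{eq:select} gives $m^\star=O(d+sn_1+\sqrt{sN})$, which is \eqref{eq:munu2}.
\end{proof}

\subsubsection{Proposition~\ref{prop:lower}}\label{app:lower}

\begin{proof}
Let $\mb u$ and $\mb v$ be the normalized all-ones vectors, so that $\mb E=\mb u\mb v^\tp$. Let $\mb u'\perp\mb u$ have entries $\pm n_1^{-1/2}$. Put $N=n_1n_2$ and
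\[
\mb A:=(\sqrt s\,\mb u+\sqrt{1-s}\,\mb u')\mb v^\tp,\quad\mc Q^\perp:=\operatorname{span}(\mb A)\oplus\mc T^\perp.
\]
Then $\mb A\in\mc T$ has unit Frobenius norm, and its entries are at most $\sqrt{2/N}$ in magnitude. We have $d=1$ and $\nuQ=s$, so the bound on $\delta$ follows from \eqref{eq:ds}.

Let $\Omega$ consist of $k\le\sqrt{sN}/4\le n_2/4$ entries, and let $\mc P_\Omega$ be the projection onto them. For $\mb Z$ supported on $\Omega$, Cauchy--Schwarz gives
\begin{align*}
\|\PT\mb Z\|_F^2&\le\|\mb Z^\tp\mb u\|^2+\|\mb Z\mb v\|^2\\
&\le\Big(\frac k{n_1}+\frac k{n_2}\Big)\|\mb Z\|_F^2\le\frac12\|\mb Z\|_F^2.
\end{align*}
So $\mc P_\Omega\PTp$ is invertible on such matrices, and its inverse has norm at most $2$. Choose $\mb Z$ supported on $\Omega$ with $\mc P_\Omega\PTp\mb Z=\mc P_\Omega\mb A$. Its rank is at most $k$, so
\[
\|\PTp\mb Z\|_*\le\sqrt k\,\|\mb Z\|_F\le2\sqrt2\,k/\sqrt N<\sqrt s.
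\]
The matrix $\mb H:=\PTp\mb Z-\mb A$ lies in $\mc Q^\perp$ and vanishes on $\Omega$. It satisfies $\varphi(\mb H)=\|\PTp\mb Z\|_*-\sqrt s<0$. Thus $\Omega$ does not recover $\mb M$, and $\mb M$ is not even a minimizer of Problem~\eqref{eq:nnm}.
\end{proof}

\end{document}
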